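# Direct Tokenisation is Easy at Almost Every Budget, but Bottom-up Tokenisation is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Known hardness proofs for tokenisation fit the vocabulary budget to the dataset. We ask whether one dataset can be hard at most budgets, measuring tokenisers by their unigram log-likelihood in bits per character. For direct tokenisation, it cannot: over any fixed alphabet, a polynomial-time algorithm is certifiably within $\varepsilon$ of optimal at all budgets outside $O(\varepsilon^{-1}\log\varepsilon^{-1})$ intervals $[2^j,2^{j+1})$, however large the dataset. Unless $\mathsf P=\mathsf{NP}$, this count is tight up to the logarithm. For bottom-up tokenisation, it can: approximation on binary datasets is $\mathsf{NP}$-hard on 99% of these intervals at once, and the optimum for $K$ merges is hard to approach even with $K^{1.49}$ merges.

## 1 Introduction

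Training a tokeniser starts with picking a vocabulary size, usually a round number such as 32k or 128k. A hardness proof, in contrast, picks this number to suit its own dataset. This suggests a question:

> *can a single dataset be hard to tokenise at most budgets?*

Tokenisation for compression is $\mathsf{NP}$-hard (Whittington et al., 2025; Kozma and Voderholzer, 2024), even over binary alphabets (Kastreva et al., 2026a). It also has no constant-factor approximation (Baliga et al., 2026; Bastan et al., 2026; Ion et al., 2026). Kastreva et al. (2026b) proved this for unigram log-likelihood too, for both direct and bottom-up tokenisers. Their reductions depend on the budget, however. Their direct instance is trivial once the budget reaches its number of strings, and a third more merges collapse their bottom-up instance whatever graph it encodes.

The closest positive results concern compression. Bastan et al. (2026) exceed both the budget and the optimal token count by a factor $O(\sqrt L\log N)$, for strings of length at most $L$ and total length $N$. Ion et al. (2026) give an approximation scheme for the number of tokens *saved* over a fixed alphabet. Tempus et al. (2026) compute dataset-specific lower bounds by linear programming. For log-likelihood, three questions appear not to have been considered:

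> *(i) how many budgets can be hard on one dataset? (ii) how much extra vocabulary removes the hardness? (iii) are the two classes of tokenisers equally hard in these respects?*

We study them in bits per character, where an additive error $\varepsilon$ is a factor $2^\varepsilon$ in per-character perplexity. Earlier theorems do not settle hardness on this scale, as the gaps they state are $o(N)$ bits. We count budgets in **octaves** $[2^j,2^{j+1})$, of which a dataset has about $\log N$. Table 1 gives the answers.

| | Direct | Bottom-up |
|---|---|---|
| Hard octaves on one dataset | at most $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and $\Omega(\varepsilon^{-1})$ can occur | $(1-\delta)\log N$ can occur |
| Budget needed to get within $\varepsilon$ of the optimum for $K$ | $O_\varepsilon(K)$ suffices | $K^{3/2-\delta}$ does not |

*Table 1: Our results. Lower bounds hold over binary alphabets and assume $\mathsf P\ne\mathsf{NP}$. On the right, $\delta>0$ is arbitrary and $\varepsilon>0$ depends only on $\delta$.*

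The two classes are therefore hard for different reasons. Direct tokenisation is hard only near budgets where the optimum falls steeply, and a bounded quantity cannot fall steeply often. Bottom-up tokenisation stays hard where the optimum is flat, because the merges must still be put in order.

## 2 Tokenisation

We use the model of Kastreva et al. (2026b). A **dataset** $\mathcal D$ is a multiset of non-empty strings, of total length $N$, over an alphabet $\Sigma$ of size $\sigma\ge2$. A **segmentation** writes each string as a concatenation of **tokens**. Logarithms are in base 2.

### 2.1 The Objective

Suppose a segmentation uses token $s$ exactly $f_s$ times, and let $F=\sum_s f_s$. Its **unigram negative log-likelihood** is
$$\mathfrak G=\sum_{s:f_s>0}f_s\log\frac F{f_s},$$
and its **rate** is $\mathfrak G/N$. By Gibbs' inequality, any weights $p_s\geq 0$ of total mass at most $Z$ satisfy
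$$\mathfrak G\le\sum_s f_s\log\frac1{p_s}+F\log Z.\tag{1}$$

### 2.2 Classes of Tokenisers

A **direct tokeniser** with budget $K$ has a vocabulary consisting of $\Sigma$ and at most $K$ further strings. It uses the segmentation over this vocabulary that minimises $\mathfrak G$. We require an algorithm to output a segmentation along with its vocabulary.

A **bottom-up tokeniser** with budget $K$ is a sequence of at most $K$ **merges** $(s,s')$. Starting from characters, each merge in turn replaces the non-overlapping adjacent occurrences of $s,s'$ by $ss'$, from left to right.

We write $h_{\rm dir}(K)$ and $h_\uparrow(K)$ for the optimal rates. Both are non-increasing in $K$ and lie in $[0,\log\sigma]$.

### 2.3 Hardness at Many Budgets

**Definition 1.** An **$\varepsilon$-gap reduction** maps each instance of an $\mathsf{NP}$-hard promise problem, in polynomial time, to a dataset, a set $\mathcal K$ of budgets, and thresholds $\theta_K$. For *every* $K\in\mathcal K$, the optimal rate must be at most $\theta_K$ on YES instances, and at least $\theta_K+2\varepsilon$ on NO instances.

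Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm can then always get within $\varepsilon$ of optimal at even one budget in $\mathcal K$ of its own choosing. Both of our reductions start from the following problem.

**Fact 1** (Berman and Karpinski, 1999). *There is a constant $\gamma\in(0,1)$ for which the following is $\mathsf{NP}$-hard. Given an $n$-vertex graph $G$ of maximum degree 3 and an integer $\kappa\le n$, decide whether its independence number satisfies $\alpha(G)\ge\kappa$ (YES) or $\alpha(G)\le\kappa-\gamma n$ (NO).*

By taking disjoint copies, we may assume that $n$ is large.

## 3 Direct Tokenisation is Easy at Almost Every Budget

Throughout this section, $\Sigma$ and $\varepsilon\in(0,\frac12]$ are fixed.

### 3.1 A Constant-Factor Larger Vocabulary Suffices

**Theorem 1.** *There are a constant $C=O\big((\varepsilon^{-1}\log(\sigma/\varepsilon))^5\big)$ and a deterministic polynomial-time algorithm which, given $\mathcal D$ and $K\ge1$, computes*

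- *a bound $\mathrm{lb}(K)\in[0,h_{\rm dir}(K)]$, non-increasing in $K$, and*
- *a direct tokeniser with budget $CK$ and rate at most $\mathrm{lb}(K)+\varepsilon$.*

*Proof sketch.* The full proof is in App. A.1. We guess the probabilities of the constantly many short tokens. A linear program chooses the long tokens together with their code lengths, and we sample each at a constant multiple of its fractional value. The sampled tokens can be packed without overlaps onto nearly all of the text. Oversampling costs a constant number of bits per long token, which is little per character. ∎

### 3.2 Counting the Hard Budgets

**Theorem 2.** *There is a deterministic polynomial-time algorithm which, given $\mathcal D$ and $K$, outputs a direct tokeniser with budget $K$ and a lower bound on $h_{\rm dir}(K)$. For every $\mathcal D$, the tokeniser's rate is within $\varepsilon$ of this bound for all $K$ outside $O_\sigma(\varepsilon^{-1}\log\varepsilon^{-1})$ octaves.*

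*Proof sketch.* The full proof is in App. A.2. We apply Theorem 1 with budget about $K/C$. This fails only if $\mathrm{lb}$ drops noticeably between $K/C$ and $K$, and its total drop is at most $\log\sigma$. ∎

This passage from extra resources to most resource levels follows Young's (2002) analysis of caching. The exceptional octaves cannot be avoided.

**Theorem 3.** *There is a constant $c_0>0$ such that, for every $r\ge1$, binary direct tokenisation has a $(c_0/r)$-gap reduction whose budgets meet $r$ different octaves.*

*Proof sketch.* The full proof is in App. B. We give each vertex a long incompressible word, and let the words of adjacent vertices overlap. The rate then measures how much text $K$ long tokens can cover, which is largest when they form an independent set. We repeat this at $r$ scales. ∎

In particular, per-character perplexity has no polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$, whereas compression savings do have one.

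## 4 Bottom-up Tokenisation can be Hard at Almost Every Budget

### 4.1 Gap Feedback Arc Set

For a digraph $\Gamma$, let $\mathrm{fas}$ be the least number of backward arcs in an ordering of its nodes. We obtain $\Gamma$ from the graph $G$ of Fact 1 by Karp's (1972) reduction. Each vertex $v$ becomes an arc $v\to v'$, and each edge $\{u,v\}$ becomes two arcs $u'\to v$ and $v'\to u$. Then $\Gamma$ has $2n$ nodes and $E\le4n$ arcs, and $\mathrm{fas}=n-\alpha(G)$. The values of $\mathrm{fas}/E$ on YES and NO instances are thus separated by $\gamma/4$.

### 4.2 Reducing from Feedback Arc Set

Each of our strings contains three interleaved pairs of correlated fields. A token saves bits by covering both fields of a pair. Over a long range of budgets, a tokeniser can afford to cover either the middle pair or the two outer pairs, and it must commit before it has seen which is better.

**Reduction 1.** Fix positive integers $r$, $\beta$ and $c\geq 2$. Let $g=c\lceil\log n\rceil$, and let $\mathbb F$ be the field with $2^{3g}$ elements.

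*Labels.* There is a label of weight 2 for each node $a$, and one of weight 3 for each arc $b$. There are also a label $\bullet$ of weight 2 and a blank label $*$ of weight 0. For each label $e$, choose $Z_e\subseteq\mathbb F$ of size $2^{(3-\mathrm{wt}(e))g}$, pairwise disjoint for the non-blank labels. Set
$$A_e=\{(x,y,xy+z): x,y\in\mathbb F,\ z\in Z_e\}.$$
A **pair with label $e$** is a uniformly random $(u,v)\in\mathbb F^3\times\mathbb F^3$ subject to $u+v\in A_e$. We write $u$ and $v$ with $9g$ bits each.

*Types.* Each arc $b=(a,a')$ has three types, which are the label triples
$$(a,b,\bullet),\qquad(a',b,*),\qquad(*,b,\bullet).$$

*Strings.* Level $\ell\in\{1,\dots,r\}$ has pad length $\Pi_\ell=3^{\ell-1}2^{r-\ell}\beta g$. Given a level and a type, draw independent pairs $(u_k,v_k)$, $k=1,2,3$, with the type's three labels. Draw also independent uniform **pads** $\pi_1,\pi_2,\pi_3$ of $\Pi_\ell$ bits. The **payload** is the concatenation of four **quarters**,
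$$u_1\,\pi_1\ \big|\ u_2\,v_1\,\pi_2\ \big|\ \pi_3\,u_3\,v_2\ \big|\ \pi_1\,v_3,$$
in which $\pi_1$ appears twice. Cut the payload into groups of $g$ bits, and prefix each with a fixed-length tag naming its level and index. As in Kastreva et al. (2026b), encode each resulting string $y_1\cdots y_q$ as the **block** $11\,0y_1\cdots0y_q\,0$. The random string $X$ is the concatenation of these blocks.

*Dataset.* We can generate $X$ from $54g+3\Pi_r$ random bits. The dataset contains one string for each level, type and value of these bits, so it has $M=3rE\,2^{54g+3\Pi_r}=n^{O(1)}$ strings.

**Theorem 4.** *For every $\delta>0$, there is an $\varepsilon>0$ such that binary bottom-up tokenisation has an $\varepsilon$-gap reduction whose budgets fill at least $(1-\delta)\log N$ entire octaves below $N$.*

*Proof sketch.* The full proof is in App. C. Consider budgets between about $2^{2\Pi_\ell}$ and $2^{3\Pi_\ell}$. At level $\ell$, the first type of an arc $(a,a')$ prefers its outer pairs, and the other two prefer the middle pair. Serving all three requires merging label $a$ before label $a'$.

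The difficulty is that merges need not respect blocks, and can pass information along a string by shifting token boundaries. We show that they pass too little to reveal anything about the labels. Every merge sequence thus does essentially no better than some ordering of the nodes. As $3\Pi_\ell=2\Pi_{\ell+1}$, the hard ranges of the levels line up. ∎

**Theorem 5.** *For every $\delta>0$, there is an $\varepsilon>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves rate $h_\uparrow(K)+\varepsilon$ on all binary datasets using at most $K^{3/2-\delta}$ merges.*

*Proof sketch.* Use one level, and compare the two ends of its hard range (App. C.1). ∎

## 5 Conclusion

Measured in bits per character, direct tokenisation has an approximation scheme on every dataset at all but a bounded number of octaves, and the algorithm certifies when it has succeeded. Bottom-up tokenisation has no such guarantee unless $\mathsf P=\mathsf{NP}$. It remains to determine how far the exponent $3/2$ in Theorem 5 can be raised, and whether the logarithm in Theorem 2 is needed.

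## Limitations

Our constants are far too large to say anything at practical vocabulary sizes. Our algorithmic guarantees are additive, so they give constant approximation ratios only when the optimal rate is bounded away from zero. We also treat only the likelihood of the tokens actually produced, and not the marginal likelihood over all segmentations.

## A The Algorithm for Direct Tokenisation

### A.1 Proof of Theorem 1 (Larger Vocabulary)

Our linear program extends the compression relaxation of Tempus et al. (2026) with code lengths. We round it by sampling and then discarding, a scheme used for interval packing by Calinescu et al. (2002).

Fix an integer $m\ge10$ and let $\delta=1/m$. A non-empty string is **short** if its length is below $m$, and **long** otherwise. Let $\nu$ be the number of short strings.

**Step ① The lower bound.** A **guess** assigns to each short string $s$ a multiple $q_s\in[0,1]$ of $\delta/\nu$. We require that $\sum_s q_s\le1+\delta$ and that at most $K$ non-characters have $q_s>0$. There are constantly many guesses.

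Given a guess, we have two kinds of **items** $u$, each with a price $c_u\ge0$:

- A short item is a short string $s$ with $q_s>0$. Its price is $\log(1/q_s)$, rounded up to a multiple of $\delta$.
- A long item is a pair $(s,k)$, where $s$ is a long substring of $\mathcal D$ and $k\in\{0,\dots,\lceil\log N\rceil\}$. Its price is $k$.

A **placement** $I$ is an item $u(I)$ together with an occurrence of its string. We treat it as an interval of the $N$ positions of $\mathcal D$. With variables $y_I\ge0$ for placements and $x_u\ge0$ for long items, minimise $\sum_I c_{u(I)}y_I$ subject to
$$\sum_{I\ni i}y_I=1\quad\text{for each position }i,\tag{2}$$
$$\sum_{I\ni i,\ u(I)=u}y_I\le x_u\quad\text{for each position }i\text{ and long item }u,\tag{3}$$
$$\sum_u x_u\le K,\qquad\sum_u2^{-c_u}x_u\le1.\tag{4}$$
Let $\mathrm{LP}$ be the least optimum over all guesses, and set $\mathrm{lb}(K)=\max(0,\mathrm{LP}/N-\delta)$. This is non-increasing in $K$.

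Take an optimal segmentation, with $p_s=f_s/F$. Rounding $p$ up on short strings gives a guess. Represent each long token by the item $(s,\lceil\log(1/p_s)\rceil)$. We obtain an integral solution of (2)–(4), in which each token $s$ has price at most $\log(1/p_s)+\delta|s|$. Hence $\mathrm{lb}(K)\le h_{\rm dir}(K)$.

**Step ② Sampling a vocabulary.** Fix a guess and a solution attaining $\mathrm{LP}$, and discard the long items with $x_u=0$. Let $t=8m^4$, and let $Q\ge4$ be the least power of two that is at least the number of long items. For a long item $u$, let $\pi_u$ be $\min(1,tx_u)$ rounded up to a multiple of $1/Q$.

Select long items using three-wise independent indicators $\xi_u$ with means $\pi_u$. Evaluating a random polynomial of degree at most two over $\mathbb F_Q$ provides these with $Q^3$ outcomes (cf. Alon et al., 1986). For short items, set $\xi_u=\pi_u=1$.

Let $Z=m(t+1)$. Call an outcome **good** if the long items satisfy
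$$\sum_u\xi_u\le ZK\qquad\text{and}\qquad\sum_u2^{-c_u}\xi_u\le Z.$$
By (4), these sums have means at most $tK+1$ and $t+1$. By Markov's inequality, an outcome is good with probability at least $1-2\delta$.

**Step ③ Few placements are crowded.** Let $\hat y_I=y_I\xi_{u(I)}/\pi_{u(I)}$. Fix a total order $\preceq$ on placements in which longer ones come first. Call $I$ **crowded** if some position $i\in I$ has
$$\sum_{J\preceq I,\ J\ni i}\hat y_J>1+3\delta.$$
We claim that $\Pr[I\text{ is crowded}\mid\xi_{u(I)}=1]\le\delta$.

Every $J\preceq I$ that meets $I$ contains an endpoint of $I$. Among the placements $J\preceq I$ containing $i$, let $\mathcal L(i)$ be those that contain the left endpoint of $I$, and $\mathcal R(i)$ the rest. As $i$ moves right through $I$, the set $\mathcal L(i)$ shrinks and $\mathcal R(i)$ grows. Writing $y(\cdot)$ for total weight, we can thus split $I$ into at most $m+1$ subintervals on which $\lfloor m\,y(\mathcal R(i))\rfloor$ is constant.

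Throughout one such subinterval $[i_0,i_1]$, the sum above is at most
$$S=\hat y(\mathcal L(i_0))+\hat y(\mathcal R(i_1))=\sum_u a_u\xi_u/\pi_u,$$
where $a_u$ is the $y$-weight of the placements of $u$ in $\mathcal L(i_0)\cup\mathcal R(i_1)$. By (2) and the choice of subinterval, $\sum_u a_u\le1+\delta$. Terms with $\pi_u=1$ are constant. For the others, (3) gives $a_u\le2x_u$, so $a_u/\pi_u\le2/t$.

Given $\xi_{u(I)}=1$, the other indicators are pairwise independent and keep their means. So $S$ has conditional mean at most $1+\delta+2/t\le1+2\delta$, and conditional variance at most $(2/t)(1+\delta)\le4/t$. By Chebyshev's inequality, $S>1+3\delta$ has conditional probability at most $4m^2/t$. Summing over subintervals gives $(m+1)\,4m^2/t\le\delta$, as claimed.

**Step ④ An integral packing.** A **packing** is a vector $z\ge0$, supported on placements of selected items, with $\sum_{I\ni i}z_I\le1$ at every position. With $L=\lceil\log(\sigma m)\rceil$, its value is
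$$\mathrm{val}(z)=\sum_I c_{u(I)}z_I+L\Big(N-\sum_I|I|z_I\Big)\ge0.$$

Let $z_I=\hat y_I/(1+3\delta)$ if $I$ is not crowded, and $z_I=0$ otherwise. Considering the last uncrowded placement through each position shows that $z$ is a packing. By Step ③, we have $(1-4\delta)y_I\le\mathbb E z_I\le y_I$. By (2), we have $\sum_I|I|y_I=N$. Hence $\mathbb E\,\mathrm{val}(z)\le\mathrm{LP}+4\delta LN$, and some good outcome has a packing of value at most
$$\frac{\mathrm{LP}+4\delta LN}{1-2\delta}\le\big(\mathrm{lb}(K)+O(\delta L)\big)N.$$

Interval matrices are totally unimodular, so the least value is attained by a family of disjoint placements. We find the best such family by dynamic programming, trying all good outcomes.

**Step ⑤ The tokeniser.** Fill the uncovered positions with single characters. The resulting segmentation uses at most $(Z+1)K$ distinct non-character tokens.

Give each short string weight $q_s$. Add $\delta/\sigma$ to each character, and add $\delta2^{-k}/Z$ to $s$ for each selected item $(s,k)$. The total mass is at most $1+3\delta$, and long tokens occur at most $N/m$ times. By (1),
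$$\mathfrak G\le\mathrm{val}+\frac Nm\log(mZ)+N\log(1+3\delta).$$
The rate is therefore at most $\mathrm{lb}(K)+O(\log(\sigma m)/m)$. Taking $m=O(\varepsilon^{-1}\log(\sigma/\varepsilon))$ and $C=Z+1=O(m^5)$ proves the theorem. ∎

### A.2 Proof of Theorem 2 (Almost Every Budget)

Apply Theorem 1 with $\varepsilon/2$, and let $k=\lceil\log C\rceil$. Suppose $K$ lies in octave $j$. If $j<k$, output the character-level tokeniser. Otherwise, output the tokeniser that Theorem 1 produces on input $2^{j-k}$, whose budget is at most $K$. In both cases, also output $\mathrm{lb}(K)$.

For $j\ge k$, the rate exceeds $\mathrm{lb}(K)$ by at most $\varepsilon/2+d_j$, where
$$d_j=\mathrm{lb}(2^{j-k})-\mathrm{lb}(2^{j+1})\ge0.$$
By telescoping, $\sum_j d_j\le(k+1)\log\sigma$. So at most $k+2(k+1)\varepsilon^{-1}\log\sigma$ octaves contain a failure. ∎

## B Proof of Theorem 3 (Hard Budgets for Direct Tokenisation)

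We first build the dataset (Step ①). We then relate the rate to the text covered by large tokens (Steps ② and ③), and derive the gap (Step ④). Asymptotic notation refers to $n\to\infty$ with $r$ fixed.

**Step ① The reduction.** Take $(G,\kappa)$ from Fact 1. Replace each edge $\{u,v\}$ by an oriented path $u\to a\to b\to c\leftarrow d\leftarrow v$ with four new vertices. The resulting graph $H$ has at most $7n$ vertices, and $\alpha(H)=\alpha(G)+2|E(G)|$. Let $\kappa'=\kappa+2|E(G)|$.

Set $B=\lceil140000/\gamma\rceil$ and $D=\lceil12000r/\gamma\rceil$. Level $i\in\{1,\dots,r\}$ consists of $B^i$ disjoint copies of $H$, and has length unit $\ell_i=n^DB^{r-i}$.

Each vertex $x$ at level $i$ has a word $w_x=\lambda_x\mu_x\rho_x$, made of three **blocks** of lengths $\ell_i$, $98\ell_i$ and $\ell_i$. For each arc $x\to y$, we identify $\rho_x$ with $\lambda_y$. By our orientation, each identified class has at most four members. The dataset contains the string $\lambda_x\mu_x\rho_x\mu_y\rho_y$ for each arc $x\to y$, and $10-\deg(x)$ copies of each $w_x$. Thus $\mu_x$ appears exactly 10 times, every block appears at most 40 times, and
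$$N\le7000\,r\,n\,\ell_iB^i\quad\text{for every }i.$$

Let $2^w$ be the least power of two that is at least the total length of the distinct blocks, so $w=\log N\pm O(1)$. Fill the distinct blocks with disjoint pieces of a binary de Bruijn sequence of order $w$. A **window** is a substring of length $w$. A window lying inside a block then determines both the block and its offset.

Call a token **small** if its length is at most $k_0=\lceil3\log n\rceil$, **large** if its length is at least $3w$, and **medium** otherwise. Fix a segmentation with budget $K=O(n)$, and let $U$ be the number of characters it covers by large tokens.

**Step ② What a large token can cover.** In any occurrence of a large token, at most one of its first three disjoint windows crosses a block boundary. So one of the first two lies inside a block, and the token has at most 80 occurrences. Moreover, for any two occurrences, some window lies inside a block in both. All occurrences therefore belong to one level $i$.

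If the token is shorter than $3\ell_i$, it covers at most $240\ell_i$ characters. Otherwise, one occurrence contains two consecutive disjoint windows of some $\mu_x$. In every other occurrence, one of these windows lies inside a block. All occurrences are thus aligned in the same way with copies of $\mu_x$. If none lies in a stand-alone copy of $w_x$, the token covers at most $3\cdot199\ell_i$ characters. If one does, the token is a substring of $w_x$, and covers at most $1000\ell_i$ characters.

A token covering more than $995\ell_i$ characters must therefore be used at all ten copies of some $w_x$, and must include more than half of both $\lambda_x$ and $\rho_x$. The vertices of such tokens are distinct and pairwise non-adjacent.

**Step ③ The remaining text is incompressible.** We show that
$$\mathfrak G\ge N-U-(3/D+o(1))N.\tag{5}$$
The argument is a form of Ziv's inequality (Cover and Thomas, 2006).

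A medium token occurs at most $40\cdot2^{w-k_0}=O(N/n^3)$ times inside blocks, and the dataset has $O(n)$ block boundaries. So only $O(N/n^2)$ of the token occurrences used are medium, are large, or cross a boundary.

The other tokens form $O(N/n^2)$ maximal runs inside blocks. Cut each run from the left into **chunks**, ending a chunk as soon as its length reaches $w$, and discard the remainder. Only $O(wN/n^2)=o(N)$ characters lie in neither a chunk nor a large token. The number of chunks is thus
$$R\ge\frac{N-U-o(N)}{w+k_0}.$$

The token sequences of the chunks form a prefix-free family, and each appears as a chunk at most 40 times. Under the empirical unigram distribution, the probabilities of the $R$ chunks therefore sum to at most 40. Jensen's inequality gives $\mathfrak G\ge R\log(R/40)$.

If $R\ge N/w^2$, then $\log(R/40)\geq(1-o(1))w$, and (5) follows from $k_0/w\le3/D+o(1)$. Otherwise, $N-U=o(N)$ and (5) is trivial.

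**Step ④ The gap.** Let $S_i\le140nB^{i-1}$ be the number of strings at levels below $i$, and let $N_i$ be their total length. Define
$$K_i=B^i\kappa'+S_i,\qquad U_i=N_i+1000\,\ell_iB^i\kappa'.$$
As $K_{i+1}\ge BK_i$, these budgets lie in different octaves.

*YES instances.* Take as tokens all strings below level $i$, and the words of $B^i\kappa'$ independent vertices at level $i$. They cover $U_i$ characters with $O(n)$ occurrences. Segment the rest into characters. Applying (1) with weight $\frac12$ on each character and $N^{-2}$ on each other token gives
$$h_{\rm dir}(K_i)\le1-U_i/N+o(1).$$

*NO instances.* A large token above level $i$ covers at most $1000\ell_i/B<995\ell_i$ characters. By Step ② and the choice of $B$,
$$U\le N_i+995\ell_iK_i+5\ell_iB^i(\kappa'-\gamma n)\le U_i-4\gamma n\ell_iB^i\le U_i-\frac{\gamma N}{2000r}.$$
By (5) and the choice of $D$,
$$h_{\rm dir}(K_i)\ge1-U_i/N+\frac{\gamma}{4000r}-o(1).$$
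This proves the theorem with $c_0=\gamma/10000$. ∎

## C Proof that Bottom-up Tokenisation can be Hard at Almost Every Budget

We compute the optimum of Reduction 1 at most budgets (Proposition 1). App. C.1 deduces both theorems from this. App. C.2 sets up notation, and Apps. C.3 and C.4 prove the two bounds in the proposition. The lower bound rests on an ordering lemma, proved in App. C.5.

In this appendix, implied constants may depend on $r$ and $\beta$, but not on $c$. We assume that $n$ is large in terms of all three. Each string has $O(1)$ blocks, and we write $\Lambda=O(g)$ for the greatest string length.

Call octave $j$ **regular** if $2\Pi_1\le j\le3\Pi_r$ and $j$ is at distance at least $60g$ from every $\Pi_\ell$, $2\Pi_\ell$ and $3\Pi_\ell$. At such an octave, the **regime** of level $\ell$ is $\min(3,\lfloor j/\Pi_\ell\rfloor)$. Since $3\Pi_\ell=2\Pi_{\ell+1}$, exactly one level is in regime 2.

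**Proposition 1.** *For every $K$ in a regular octave,*
$$\frac NM\,h_\uparrow(K)=\frac1r\sum_{\ell=1}^r\big(4\Pi_\ell+54g-s_\ell\big)\pm O(\log n),$$
*where the saving $s_\ell$ is determined by the regime of level $\ell$:*

| regime | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $s_\ell$ | $0$ | $8g/3$ | $(10-\mathrm{fas}/E)\,g/3$ | $\Pi_\ell+17g/3$ |

### C.1 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* At least $3\Pi_r-2\Pi_1-360rg$ octaves are regular, and $3\Pi_r\le\log N\le3\Pi_r+55g$. Moreover, $2\Pi_1/(3\Pi_r)=(2/3)^r$ and $\Pi_r\ge\beta g$. Choosing first $r$ and then $\beta$ large thus makes at least $(1-\delta)\log N$ octaves regular. Let $\mathcal K$ be their union.

Let $\zeta=\gamma g/(36r)$, and choose $c$ so that the error in Proposition 1 is at most $\zeta$. Let $\Phi_K$ be the proposition's main term with $n-\kappa$ in place of $\mathrm{fas}$, and set $\theta_K=(M/N)(\Phi_K+\zeta)$.

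On YES instances, $h_\uparrow(K)\le\theta_K$. On NO instances, the main term is at least $\Phi_K+3\zeta$, so
$$h_\uparrow(K)\ge\theta_K+\zeta M/N\ge\theta_K+\zeta/\Lambda.$$
Finally, $\zeta/\Lambda$ is bounded below by a positive constant depending only on $\delta$. ∎

*Proof of Theorem 5.* Take $r=1$, $K=2^{(2\beta+60)g}$ and $K'=2^{(3\beta-60)g}$. For large $\beta$, both budgets lie in regular octaves and $K'\ge K^{3/2-\delta}$. They also have the same threshold $\theta$. So $h_\uparrow(K)\le\theta$ on YES instances, while $h_\uparrow(K')\ge\theta+2\varepsilon$ on NO instances. The supposed algorithm would distinguish the two cases. ∎

### C.2 Anchors and Entropy

Fix a level, with pad length $\Pi$, and a type, with label weights $w_1,w_2,w_3$. The **anchors** $z_0,z_1,z_2,z_3$ of $X$ are the first characters of the encodings of the first $\pi_1$, of $v_1$, of $v_2$ and of $v_3$. The string is thus laid out as
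$$u_1\ \ z_0\ \ \pi_1u_2\ \ z_1\ \ v_1\pi_2\pi_3u_3\ \ z_2\ \ v_2\pi_1\ \ z_3\ \ v_3.$$

**Gap** $k$ is the part between $z_{k-1}$ and $z_k$. The three gaps contain $\Pi$, $2\Pi$ and $\Pi$ pad bits. The bits of $u_k$ lie to the left of $z_{k-1}$, and those of $v_k$ lie to the right of $z_k$. An interval or token **closes** gap $k$ if it contains both of these anchors.

For an interval $I$ containing $p$ pad bits and $p'$ other payload bits, define
$$\mathrm{ent}(I)=\min(p,3\Pi)+p'-g\sum_{k:\ I\text{ closes gap }k}w_k.$$
Then
$$\Pr[X[I]=y]\le2^{-\mathrm{ent}(I)}\quad\text{for every string }y.\tag{6}$$
Indeed, the pads and the three pairs are independent, and any $3\Pi$ consecutive pad bits are uniform. If $I$ does not close gap $k$, it meets at most one of $u_k$ and $v_k$, each of which is uniform. If it does, we use that $(u_k,v_k)$ is uniform on a set of density $2^{-w_kg}$.

The same reasoning gives equality in (6), for every value $y$ that occurs, if $I$ contains all of $u_k$ and $v_k$ for each gap $k$ it closes.

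### C.3 Proof of the Upper Bound in Proposition 1

**Step ① Building blocks.** We proceed as in Kastreva et al. (2026b). Merge $(1,1)$, which occurs exactly at the starts of blocks. Then merge each block prefix of length at least two with its next character, in order of length. After these $O(g2^g)$ merges, the tokens are exactly the blocks.

From now on, tags confine each merge to one level and one place in the string. If an interval of blocks takes at most $S$ values in the dataset, we can **collapse** it into one token with $O(S)$ merges, by appending its blocks from left to right.

**Step ② The merges for each regime.** The **saving** of a segmented string is $4\Pi+54g$ minus the sum of $\mathrm{ent}(I)$ over its tokens.

*Regime 0.* We add no merges, and save nothing.

*Regime 1.* We collapse $u_1\pi_1u_2v_1$ and $u_3v_2\pi_1v_3$. The three types of an arc save $4g$, $2g$ and $2g$.

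*Regime 3.* We collapse the whole string. The three types save $\Pi+7g$, $\Pi+5g$ and $\Pi+5g$.

*Regime 2.* We collapse each quarter. Take an ordering of the nodes with $\mathrm{fas}$ backward arcs, and list the non-blank labels as follows. First come the backward arcs. Then come the nodes in order, each followed by the forward arcs leaving it. Last comes $\bullet$.

For each label $e$ in this list, let $k$ be 1, 2 or 3 according as $e$ is a node, an arc or $\bullet$. Add the merges of quarter $k$ with quarter $k+1$ for all contents with $u_k+v_k\in A_e$.

A blank pair triggers one of these merges with probability $O(n2^{-2g})$, which changes the average saving by $o(1)$. Otherwise, the types of a forward arc save $4g$, $3g$ and $3g$, while those of a backward arc save $3g$ each. The average is $(10-\mathrm{fas}/E)g/3$.

**Step ③ Budget and cost.** At octave $j$, a level in regime $m$ uses $O(2^{m\Pi+54g})=O(2^{j-6g})$ merges. The total, including Step ①, is thus at most $2^j\le K$.

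Give each string $s$ the weight $\sum\Pr[X[I]=s]$, summed over all levels, types and intervals $I$ of whole blocks. The total mass is $O(n)$. Each string has $O(1)$ tokens, all of which attain equality in (6). So (1) gives the upper bound. ∎

### C.4 Proof of the Lower Bound in Proposition 1

Fix any sequence of at most $K$ merges. Call $X$ **inner** if the first gap to be closed during its tokenisation is gap 2. Call it **outer** if this is gap 1 or gap 3.

**Lemma 1 (Ordering).** *At every level,*
$$\sum_{b=(a,a')}\Big(\Pr_{(a,b,\bullet)}[\text{outer}]+\Pr_{(a',b,*)}[\text{inner}]+\Pr_{(*,b,\bullet)}[\text{inner}]\Big)\le3E-\mathrm{fas}+o(1).$$

Taking this lemma as given, let $p$ be the empirical token distribution on the whole dataset. Let $\mathrm{cost}(X)$ be the sum of $\log(1/p_s)$ over the tokens of $X$. Then $\mathfrak G/M$ is the average of $\mathbb E\,\mathrm{cost}(X)$ over levels and types. Fix a level in regime $m$, and a type.

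**Step ① Cost is at least entropy.** For a binary string $y$, let $P(y)$ be the total $p$-probability of the token sequences spelling $y$. Token sequences spelling strings of one given length form a prefix-free family, so $P$ sums to at most 1 on each length. By (6), every interval has $\mathbb E[2^{\mathrm{ent}(I)}P(X[I])]\le1$. Set
$$\Delta(X)=\log\Big(1+\sum_I2^{\mathrm{ent}(I)}P(X[I])\Big).$$
Jensen's inequality gives $\mathbb E\Delta\le\log(1+\Lambda^2)=O(\log n)$. If an interval $I$ is a union of tokens of $X$, those tokens cost at least
$$-\log P(X[I])\ge\mathrm{ent}(I)-\Delta(X).$$
Taking $I$ to be the whole string settles regime 3.

**Step ② Which gaps can be closed.** Now let $m\le2$. Call $X$ **typical** if each of its tokens contains fewer than $(m+1)\Pi$ pad bits. There are at most $K$ non-character tokens, so $X$ is atypical with probability at most
$$\Lambda^2K\,2^{-(m+1)\Pi}\le\Lambda^2\,2^{1-60g}.$$
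Ignoring atypical strings therefore changes our bound by $o(1)$.

Split a typical $X$ at both ends of each token that contains an anchor. This gives at most nine intervals, each with at most $3\Pi$ pad bits. By Step ①,
$$\mathrm{cost}(X)\ge4\Pi+54g-g\sum_{k:\ \text{a token closes gap }k}w_k-9\Delta(X).\tag{7}$$
In regime 0, no gap is closed. In regime 1, gap 2 is not closed. Averaging (7) over the types settles both regimes.

**Step ③ Regime 2.** Here a typical string cannot have gap 2 closed together with another gap, as one token would then contain $3\Pi$ pad bits. The sum in (7) is therefore at most $3+\mathbf 1[\text{outer}]$ for the first type of an arc. For each of the other two, it is at most $2+\mathbf 1[\text{inner}]$.

By Lemma 1, the expectations of these bounds over all $3E$ types total at most $10E-\mathrm{fas}+o(1)$. This gives the claimed saving. ∎

### C.5 Proof of Lemma 1

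We measure how much two fields interact by a standard norm from communication complexity (see Linial and Shraibman, 2009). For a function $f(u,v)$, let $\|f\|$ be the least value of $\sum_i|c_i|$ over representations
$$f(u,v)=\sum_i c_i\,\phi_i(u)\psi_i(v),\qquad|\phi_i|,|\psi_i|\le1.$$
This norm is subadditive and submultiplicative. We need two standard facts, the second of which is the mixing property of small-bias sets (Naor and Naor, 1993).

**Lemma 2.** *(a) If $x(u)$ and $y(v)$ are $q$-bit integers, then $\|\mathbf 1[x\ge y]\|\le q+1$.*

*(b) For every label $e$ and every function $f$ on $\mathbb F^3\times\mathbb F^3$,*
$$\mathbb E_v\big|\mathbb E_e[f\mid v]-\mathbb E_*[f\mid v]\big|\le2^{-3g}\|f\|,$$
*where the subscript gives the label of the pair $(u,v)$. The same holds with $u$ and $v$ exchanged.*

*Proof.* (a) An equality test has norm at most 1, since $\mathbf 1[x=y]=\mathbb E\,\chi(x)\chi(y)$ for a uniformly random sign function $\chi$. Split the event $x\ge y$ according to the first bit, if any, at which $x$ and $y$ differ. Each of the $q+1$ parts is an equality test on prefixes, times a function of $u$ and a function of $v$.

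(b) A non-trivial character of $\mathbb F^3$ takes the value $(-1)^{\mathrm{Tr}(\lambda x+\mu y+\nu xy+\nu z)}$ at $(x,y,xy+z)$. If $\nu=0$, its mean on $A_e$ is zero. Otherwise, its mean over $y$ vanishes unless $x=\mu/\nu$. Its mean on $A_e$ is thus at most $2^{-3g}$ in absolute value.

By Fourier expansion, Cauchy–Schwarz and Parseval, $|\mathbb E_e\phi(u)\psi(v)-\mathbb E_*\phi(u)\psi(v)|\le2^{-3g}$ whenever $|\phi|,|\psi|\le1$. Hence $|\mathbb E_ef-\mathbb E_*f|\le2^{-3g}\|f\|$. Apply this to $f$ times the sign of $\mathbb E_e[f\mid v]-\mathbb E_*[f\mid v]$. ∎

We now prove Lemma 1 in four steps. We cut the tokenisation into four separate runs (①), and show that the cuts can be verified with small norm (②). The cuts are then nearly independent of the labels (③), which lets us extract an ordering (④). Step ① uses the known locality of merges: both sides of an uncrossed boundary evolve as they would alone (Berglund and van der Merwe, 2023; Vieira et al., 2025).

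**Step ① Cutting the run.** A **time** is a pair $(\mu,i)$, where $\mu$ indexes a merge and $i$ is a boundary between two characters of $X$. Times are ordered lexicographically. At time $(\mu,i)$, boundary $i$ is removed if it currently separates the two tokens named by merge $\mu$. This reproduces left-to-right replacement. We keep these times when running the merges on a substring alone. As $K\le2^\Lambda$, times can be written with $O(\Lambda)$ bits.

A **join** combines two tokens that both contain an anchor. The **restricted run** skips all joins. It agrees with the true run until the first join, which is when the first gap is closed. For $k=1,2,3$, let $i_k(X)$ be the right end of the token containing $z_{k-1}$ at the end of the restricted run. This boundary lies in gap $k$.

Now take any triple $\mathbf i=(i_1,i_2,i_3)$ of boundaries, one in each gap. It cuts $X$ into pieces $Y_0,\dots,Y_3$, each with one anchor. Run the merges on each piece alone. A **match** at $i_k$ is a time $(\mu,i_k)$ at which merge $\mu$ names the last token of $Y_{k-1}$ and the first token of $Y_k$. Define:

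- $T_k$, the first match at $i_k$;
- $\tau_k^L$, the time at which the last token of $Y_{k-1}$ comes to contain $z_{k-1}$;
- $\tau_k^R$, the time at which the first token of $Y_k$ comes to contain $z_k$.

A time is $0$ if its condition holds initially, and $\infty$ if it never holds. Let
$$V_k=\mathbf 1\big[\tau_k^L<\infty\text{ and }T_k\ge\max(\tau_k^L,\tau_k^R)\big].$$

We claim that $V_1V_2V_3=1$ exactly when $\mathbf i=\mathbf i(X)$. The restricted run agrees with the four separate runs as long as the three boundaries survive. If every $V_k=1$, then each match is a join and is skipped. The boundaries thus survive, and $\tau_k^L<\infty$ gives $i_k=i_k(X)$. Conversely, if $\mathbf i=\mathbf i(X)$, then the boundaries survive. Each match must then have been a join, and $\tau_k^L<\infty$ by the definition of $i_k(X)$.

For $\mathbf i=\mathbf i(X)$, the first join of the true run happens at time $\min_kT_k$. So $X$ is inner exactly when $T_2<\min(T_1,T_3)$, and outer exactly when $\min(T_1,T_3)<T_2$.

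**Step ② Each $V_k$ has small norm.** Fix $\mathbf i$, $k$, and all payload bits outside $u_k$ and $v_k$. We show that $\|V_k\|=O(\Lambda^4)$ as a function of $(u_k,v_k)$.

Let $I^R$ be the last anchor-free interval occupied by the first token of $Y_k$, taken to be empty if $\tau_k^R=0$. Define $I^L$ in the same way for the last token of $Y_{k-1}$. Then $(I^L,\tau_k^L)$ is a function of $u_k$ alone, and $(I^R,\tau_k^R)$ is a function of $v_k$ alone. There are at most $\Lambda^2$ possible values of $(I^L,I^R)$. Fix one of them. Both intervals lie in gap $k$, so their contents are fixed.

Before time $\tau_k^R$, the right end of $I^R$ has not been removed. Until then, the first token of $Y_k$ therefore equals the first token of $X[I^R]$ run alone. Let $T^L$ be the first match at $i_k$ when $Y_k$ is replaced by $X[I^R]$, with $T^L=\infty$ if $I^R$ is empty. Then $T^L$ is a function of $u_k$ alone, and
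$$T_k\ge\tau_k^R\iff T^L\ge\tau_k^R.$$
Symmetrically, $T_k\ge\tau_k^L$ is equivalent to $T^R\ge\tau_k^L$, for a function $T^R$ of $v_k$ alone.

So $V_k$ is a sum of at most $\Lambda^2$ terms. Each is the product of an indicator of $u_k$, an indicator of $v_k$, and two comparisons of times. Lemma 2(a) gives $\|V_k\|=O(\Lambda^4)$.

**Step ③ The cuts do not reveal the labels.** Let $R$ consist of the pads together with $v_1$, $u_2$ and $u_3$. It is uniform under every triple of labels. Given $R$, the fields $u_1$, $v_2$ and $v_3$ are independent, and their laws depend only on the first, second and third label, respectively. For fixed $\mathbf i$, the layout in App. C.2 shows that:

- $V_1$ and $T_1$ depend only on $(R,u_1)$;
- $V_2$ and $T_2$ depend only on $(R,v_2)$;
- $V_3$ and $T_3$ depend only on $(R,v_2,v_3)$, and not on $u_2$.

With the subscript giving the label of the pair being averaged, define
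$$W^1_e(R)=\mathbb E_{u_1}V_1,\qquad W^3_e(R,v_2)=\mathbb E_{v_3}V_3,\qquad W^2_e(R)=\mathbb E_{v_2}[V_2W^3_*].$$
As $W^3_*\in[0,1]$ does not depend on $u_2$, the function $V_2W^3_*$ also has norm $O(\Lambda^4)$ in $(u_2,v_2)$. Step ② and Lemma 2(b) thus give, for some $\eta=O(\Lambda^42^{-3g})$,
$$\mathbb E\,|W^k_e-W^k_*|\le\eta\qquad\text{for all }k\text{ and }e.\tag{8}$$
For $k=3$, this holds whichever label the second pair has. Moreover, Step ① applied to three blank pairs gives
$$\sum_{\mathbf i}\mathbb E[W^1_*W^2_*]=1.\tag{9}$$

**Step ④ Extracting an ordering.** Fix $\mathbf i$ and $R$. For each label $e$, independently draw $u_1$ under $e$ conditioned on $V_1=1$, and let $t_e$ be the resulting value of $T_1$. Given also $v_2$, independently draw $v_3$ under $e$ conditioned on $V_3=1$, and let $t'_e$ be the resulting value of $T_3$. If a condition has probability zero, set the time to $\infty$.

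By Step ① and the conditional independence in Step ③,
$$\Pr_{(e,b,e')}[\text{inner}]=\sum_{\mathbf i}\mathbb E\Big[W^1_e\,V_2\,W^3_{e'}\;\mathbf 1[T_2<\min(t_e,t'_{e'})]\Big],$$
where $v_2$ is drawn under label $b$. The same formula holds for outer strings, with the strict inequality reversed. By (8), replacing $W^1_eW^3_{e'}$ by $W^1_*W^3_*$ changes each summand by at most $2\eta$.

After this replacement, the three types of an arc $b=(a,a')$ have the same weight $W^1_*V_2W^3_*$. Their three events are
$$\min(t_a,t'_\bullet)<T_2,\qquad T_2<\min(t_{a'},t'_*),\qquad T_2<\min(t_*,t'_\bullet).$$
If all three hold, then the first and third give $t_a<T_2$, and the second gives $T_2<t_{a'}$. So at most $2+\mathbf 1[t_a<t_{a'}]$ of them hold.

This bound does not involve $v_2$. Averaging over $v_2$ therefore turns the weight into $W^1_*W^2_b$. By (8), we may replace this by $W^1_*W^2_*$ at a further cost of $3\eta$. There are at most $\Lambda^3$ triples $\mathbf i$, so the sum in Lemma 1 is at most
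$$\sum_{\mathbf i}\mathbb E\Big[W^1_*W^2_*\sum_{b=(a,a')}\big(2+\mathbf 1[t_a<t_{a'}]\big)\Big]+9\eta\Lambda^3E.$$

Sorting the nodes by $t_a$ shows that at most $E-\mathrm{fas}$ arcs satisfy $t_a<t_{a'}$. By (9), the first term is thus at most $3E-\mathrm{fas}$. The second term is $O(\Lambda^7n2^{-3g})=o(1)$. This proves Lemma 1, and with it Proposition 1. ∎
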